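\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times,hyperref}
\newtheorem*{lemma*}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Dp}{\mathcal{D}_{+}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\relent}[2]{\mathrm{D}(#1\|#2)}
\newcommand{\DF}{\mathrm{D}_F}
\newcommand{\SF}{\mathrm{S}_F}

\begin{document}
\title{The price of an unknown alternative in quantum hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
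\maketitle

\begin{abstract}
We study how much of the exponent $\relent{\rho}{\sigma}$ in the quantum Stein's lemma can be kept by a tester who knows the null state $\rho$ but not the alternative $\sigma$. Classically nothing is lost. Let $\rho$ have finite dimension $d$, and let $\kappa$ be the ratio of its smallest to its largest eigenvalue. We show that the largest fraction of $\relent{\rho}{\sigma}$ that one test can guarantee against all full rank alternatives is exactly $\kappa$. If $\sigma$ is known to lie in a list of $s$ full rank states, the fraction for the worst list is exactly $\kappa+(1-\kappa)/s$ when $\kappa=0$ or $s\geq 400/\kappa$, and is within a factor of two of this value otherwise. We also consider a tester who receives a message about $\sigma$. If $\rho$ is full rank and not maximally mixed, and the eigenvalues of $\sigma$ are only known to be at least a fixed $\zeta\in(0,1/d)$, then $d(d-1)\log_2(1/\eta)+O(1)$ bits are necessary and sufficient to lose at most $\eta$ in the exponent. Our main tool is a \textit{filtered} test, which favors one alternative while keeping a guarantee against all the others.
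\end{abstract}

\section{Introduction}

The textbook form of hypothesis testing gives the tester a full description of both hypotheses. She receives $n$ copies of a system whose state is either $\rho$ or $\sigma$, and must accept $\rho$ with probability tending to one. By the quantum Stein's lemma \cite{HiaiP91,OgawaN00}, the probability of wrongly accepting $\sigma$ (the Type 2 error) can then decay with exponent $\relent{\rho}{\sigma}$, and no faster.

Often only $\rho$ is known. For instance, $\rho$ may be the specification of a source, and $\sigma$ whatever the source emits when it is faulty. For distributions on a finite alphabet this ignorance is free, since Hoeffding's test \cite{Hoeffding65} attains the relative entropy against every alternative at once. In their work on compound quantum channels, Anshu, Jain and Warsi \cite[Corollary 3]{AnshuJW} observed that some quantum states admit no such test. Their argument is by contradiction and leaves the size of the loss open. In this work we ask: \emph{what fraction of the Stein exponent can be kept, and how does it depend on what the tester knows about the alternative?}

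\vspace{0.1in}
\noindent{\bf Earlier work on unknown alternatives:} Berta, Brand\~ao and Hirche \cite{BertaBH} showed that the exponent against a set of alternatives is a regularized relative entropy, which can be strictly below the least relative entropy to the set. Mosonyi, Szil\'agyi and Weiner \cite{MosonyiSW} showed that two alternatives suffice for a strict gap. Their method, developed further in \cite{FrenkelMVW}, is to dominate a tensor power by a mixture of the alternatives, and our converse follows this strategy. Tests that do not depend on $\sigma$ have been built from tomography \cite{Grootveld} and from Schur--Weyl duality \cite{Keyl06,Notzel15,Hayashi24}. The latter attain the reverse sandwiched relative entropy $\mathrm{D}_{\mathrm R}$, which Hayashi and Fang \cite{HayashiF} proved optimal against the phase orbit of a full rank alternative.

The closest work is that of Ferrezuelo-Oteo, Vazquez-Vilar and Koch \cite{FVK}. They show that $\mathrm{D}_{\mathrm R}$ is the largest unitarily invariant exponent that can be guaranteed against all alternatives, and that Hoeffding's theorem fails for every $\rho$ that is not maximally mixed. We are not aware of earlier results on the worst ratio of the attainable exponent to $\relent{\rho}{\sigma}$, on its dependence on the number of alternatives, or on the amount of side information needed to close the gap.

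\vspace{0.1in}
\noindent{\bf Our results:} Let $c_s(\rho)$ be the largest fraction of the relative entropy that can be guaranteed simultaneously against the members of any list of $s$ full rank states. Let $c_\infty(\rho)$ be the same quantity when one test must serve all full rank states. Both are governed by the inverse condition number $\kappa=\lambda_{\min}(\rho)/\lambda_{\max}(\rho)$.

\vspace{0.1in}
\noindent\emph{A filtered test:} A test that is good for all alternatives cannot be tuned to each of them, and a test tuned to one need not be of any use against the others. Lemma \ref{lem:filter} gives a family of tests in between.

\begin{lemma*}[Informal]
Let $\rho$ and $\sigma_0$ be full rank, and let $F$ be a positive definite operator that commutes with $\rho$ and has eigenvalues in the same order. There is a test that, after the filter $\sigma\mapsto F^{1/2}\sigma F^{1/2}$, exploits the eigenvectors of $\sigma_0$ and also the spectrum of every other alternative.
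\end{lemma*}

\noindent\emph{The optimal fraction:} For every $\rho$ we prove (Corollary \ref{cor:main}) that
$$c_\infty(\rho)=\kappa,\qquad \max\Big\{\kappa,\frac1s\Big\}\leq c_s(\rho)\leq\kappa+\frac{1-\kappa}{s},$$
and that the upper bound on $c_s(\rho)$ is an equality if $\kappa=0$ or $s\geq400/\kappa$. So for each $\rho$ we find $c_s(\rho)$ exactly for all but finitely many $s$. For $0<\kappa<1$ and $2\leq s<400/\kappa$ we do not determine it, and the bounds differ by a factor of at most two. The dimension does not appear in any of these expressions. The bound $c_\infty\leq\kappa$ could also be obtained by evaluating the converses of \cite{HayashiF,FVK} on our examples. Those converses use a continuum of alternatives and do not give the bound for finite $s$.

\vspace{0.1in}
\noindent\emph{The informed tester:} In analogy with the informed sender of \cite{AnshuJW}, we let someone who knows $\sigma$ send the tester a message whose length does not depend on $n$. No finite message raises the fraction above $\kappa$ on the set of all full rank states. If the eigenvalues of $\sigma$ are at least a fixed $\zeta\in(0,1/d)$, and $\rho$ is full rank and not maximally mixed, then an additive loss of $\eta$ requires $\Theta(\eta^{-d(d-1)})$ different messages (Theorem \ref{theo:informed}). In effect, the tester has to be told the eigenbasis of $\sigma$ to precision $\eta$.

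\vspace{0.1in}
\noindent\emph{Composite quantum hypothesis testing:} The same bounds describe how far the regularized formulas of \cite[Theorem 5]{AnshuJW} and \cite{BertaBH} can fall below the least relative entropy (Corollary \ref{cor:composite}). For $s$ full rank alternatives the loss is at most a factor of $s$, and this factor is approached already for a qubit.

\section{Preliminaries}

Let $\cH$ have dimension $d\geq2$, and let $\Dp$ be the set of full rank states on $\cH$. We write $[1:s]=\{1,\ldots,s\}$, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semi-definite order. Throughout,
$$\rho=\sum_{k=1}^d\lambda_k\ketbra{k},\qquad\lambda_1\geq\cdots\geq\lambda_d\geq0,\qquad\kappa:=\lambda_d/\lambda_1.$$
An operator is called diagonal if it is diagonal in this basis. We use the following quantities.
\begin{itemize}
\item {\bf Entropy:} $\mathrm{H}(p):=-\sum_kp_k\ln p_k$. We abbreviate $\mathrm H:=\mathrm H(\lambda)$.
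\item {\bf Quantum relative entropy:} $\relent{\rho}{\gamma}:=\Tr[\rho(\ln\rho-\ln\gamma)]$, for a positive definite $\gamma$ of any trace.
\item {\bf Log-determinant divergence:} For $\rho,\sigma\in\Dp$, let $Z:=\rho^{-1/2}\sigma\rho^{-1/2}$ and
$$\mathrm B(\sigma):=\Tr\, g(Z),\qquad\text{where } g(y):=y-1-\ln y\geq0.$$
\end{itemize}

\begin{definition}
A \emph{test} is a sequence $T=(T_n)$ of operators $0\preceq T_n\preceq\id$ on $\cH^{\otimes n}$ with $\Tr[T_n\rho^{\otimes n}]\to1$. Its exponent against $\sigma$ is
$$E_T(\sigma):=\liminf_{n\to\infty}-\frac1n\ln\Tr[T_n\sigma^{\otimes n}].$$
\end{definition}

\begin{definition}
$c_s(\rho)$ is the supremum of all $c\in[0,1]$ such that for all $\sigma_1,\ldots,\sigma_s\in\Dp$ some test satisfies $E_T(\sigma_i)\geq c\,\relent{\rho}{\sigma_i}$ for every $i$. Similarly, $c_\infty(\rho)$ is the supremum of all $c\in[0,1]$ such that some test satisfies $E_T(\sigma)\geq c\,\relent{\rho}{\sigma}$ for every $\sigma\in\Dp$.
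\end{definition}

\begin{fact}[Quantum Stein's lemma, \cite{HiaiP91,OgawaN00}]\label{fact:stein}
Let $\gamma$ be positive definite. Some test has $E_T(\gamma)=\relent{\rho}{\gamma}$. If $0\preceq T_n\preceq\id$ and $\liminf_n\Tr[T_n\rho^{\otimes n}]>0$, then $\limsup_n-\frac1n\ln\Tr[T_n\gamma^{\otimes n}]\leq\relent{\rho}{\gamma}$.
\end{fact}
Our converses use the Type 1 error only through this fact, so they also hold when that error is merely bounded by a constant less than one.

\begin{fact}[Time sharing]\label{fact:share}
Given tests $T^{(1)},\ldots,T^{(s)}$, there is a test $T$ with $E_T\geq\frac1s\sum_iE_{T^{(i)}}$.
\end{fact}
\begin{proof}
Apply the tests to disjoint blocks of $\lfloor n/s\rfloor$ copies, and accept if all of them accept.
\end{proof}

\begin{fact}[Schur--Weyl duality, see \cite{KeylW01,Hayashi02,Hayashi24}]\label{fact:schur}
We have $\cH^{\otimes n}=\bigoplus_\mu\mathcal U_\mu\otimes\mathcal V_\mu$, where $\mu$ runs over the partitions $\mu_1\geq\cdots\geq\mu_d\geq0$ of $n$. Permutation invariant operators are block diagonal and act trivially on the spaces $\mathcal V_\mu$. The number of blocks and $\dim\mathcal U_\mu$ are at most polynomial in $n$, and $\dim\mathcal V_\mu=e^{n\mathrm H(\mu/n)+O(\ln n)}$. If $A$ is positive definite with eigenvalues $a_1\geq\cdots\geq a_d$, then the norm of $A^{\otimes n}$ on the block $\mu$ is $\prod_ka_k^{\mu_k}$.
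\end{fact}

\begin{fact}\label{fact:g}
Let $G(y):=\int_0^\infty\frac{dz}{(y+z)(1+z)^2}$, so that $g(y)=(y-1)^2G(y)$. For $w\in(0,1]$ define
$$g_w(y):=\int_0^\infty\frac{(y-1)^2}{y+z/w}\,\frac{dz}{(1+z)^2}=w(y-1)^2G(wy),$$
which is increasing in $w$. Then (i) $g_w\geq wg$; (ii) $g_w(y)\geq wG(w)(1-y)^2$ for $y\leq1$; (iii) $g_w(y)\geq wG(w)g(y)$ for $y\geq1$.
\end{fact}
\begin{proof}
The formula for $g$ follows by partial fractions. Since $G$ is decreasing, (i) and (ii) hold. Since $yG(y)$ is increasing and at most $1$, for $y\geq1$ we have $G(wy)\geq G(w)/y\geq G(w)G(y)$.
\end{proof}

\begin{fact}[Maximum principle in a strip]\label{fact:strip}
Let $\varphi$ be bounded and continuous on $\{0\leq\mathrm{Re}\,z\leq1\}$ and subharmonic inside. Suppose that $\varphi(\ii t)\leq0$ and $\varphi(1+\ii t)\leq\sum_\nu b_\nu e^{\ii\nu t}$ for all real $t$, where the sum is finite and real valued. Then for $x\in[0,1]$,
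$$\varphi(x)\leq\sum_\nu b_\nu\frac{\sinh\nu x}{\sinh\nu},$$
where the ratio is read as $x$ for $\nu=0$.
\end{fact}
We write $\Ex$ for the average over $t\in\mathbb R$ with density $\frac{\pi}{2(1+\cosh\pi t)}$. It satisfies $\Ex[e^{\ii\nu t}]=\nu/\sinh\nu$.

\section{A filtered test}
\label{sec:filter}

In this section $\rho$ is full rank. Let $P_n$ project onto the blocks with $\|\mu/n-\lambda\|_1\leq n^{-1/4}$. Let $Q_n$ project onto the basis strings whose empirical distribution is within $\ell_1$ distance $n^{-1/4}$ of $\lambda$. Since $Q_n$ is permutation invariant, $K_n:=P_nQ_n$ is a projector. This is the measurement considered in \cite{Notzel15,Hayashi24}.

By Fact \ref{fact:schur}, the block $\mu$ has probability at most $e^{-n\relent{\mu/n}{\lambda}+O(\ln n)}$ under $\rho^{\otimes n}$. Pinsker's inequality and the law of large numbers in Chebyshev's form then show that $K=(K_n)$ is a test. Writing $\eps_n$ for any quantity that is $O(n^{3/4})$, we also have
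\begin{equation}\label{eq:typical}
\Tr K_n\leq\Tr P_n\leq e^{n\mathrm H+\eps_n},\qquad K_n\preceq Q_n\preceq e^{n\mathrm H+\eps_n}\rho^{\otimes n}.
\end{equation}

\begin{definition}
A \emph{filter} is a diagonal operator $F$ with entries $f_1\geq\cdots\geq f_d>0$. Set $u_k:=f_k\lambda_k$. For $\sigma\in\Dp$, let $\sigma_F:=F^{1/2}\sigma F^{1/2}$ have eigenvalues $x_1\geq\cdots\geq x_d$, and define
$$\SF(\sigma):=\sum_k\lambda_k\ln\frac{u_k}{x_k},\qquad\DF(\sigma):=\sum_k\lambda_k\ln u_k-\Tr[\rho\ln\sigma_F].$$
\end{definition}

\begin{lemma}\label{lem:filter}
Let $F$ be a filter. Then $E_K(\sigma)\geq\SF(\sigma)$ for all $\sigma\in\Dp$. Moreover, for every $\tau\in\Dp$ there is a test $T$ with
$$E_T(\tau)\geq\DF(\tau),\qquad E_T(\sigma)\geq\SF(\sigma)\quad\text{for all }\sigma\in\Dp.$$
\end{lemma}
\begin{proof}
Let $A_n:=(F^{1/2})^{\otimes n}$, which commutes with $P_n$ and $Q_n$, and let $\phi:=\sum_k\lambda_k\ln f_k$. The definition of $Q_n$ gives the first of the following bounds. Fact \ref{fact:schur} and the ordering of the $f_k$ give the second.
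\begin{equation}\label{eq:filternorms}
\|K_nA_n^{-1}\|^2\leq e^{-n\phi+\eps_n},\qquad\|P_nA_n\|^2\leq e^{n\phi+\eps_n}.
\end{equation}
Let $\Pi_n$ be the spectral projector of $\tau_F^{\otimes n}$ for the eigenvalues at most $\exp(n\Tr[\rho\ln\tau_F]+n^{9/10})$. It is permutation invariant. Define
$$M_n:=K_nA_n^{-1}\Pi_nA_n,\qquad T_n:=\frac{M_n^\dagger M_n}{\max\{1,\|M_n\|^2\}}.$$

\noindent{\bf Type 1 error:} For some $c>0$,
\begin{align*}
\|K_n(\id-\Pi_n)\|^2&\overset{a}\leq e^{-n\mathrm H+\eps_n}\Tr[K_n(\id-\Pi_n)]\\
&\overset{b}\leq e^{\eps_n}\Tr[\rho^{\otimes n}(\id-\Pi_n)]\overset{c}\leq e^{\eps_n-cn^{4/5}},
\end{align*}
where $a$ holds because $K_n(\id-\Pi_n)K_n$ is positive, permutation invariant and supported on $P_n$, so that each nonzero eigenvalue has multiplicity at least $e^{n\mathrm H-\eps_n}$; $b$ follows from Equation \eqref{eq:typical}; and $c$ is Hoeffding's inequality for sums of bounded independent variables. Now
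$$K_n-M_n=(K_nA_n^{-1})\,\big(K_n(\id-\Pi_n)\big)\,(P_nA_n),$$
so Equation \eqref{eq:filternorms} gives $\|K_n-M_n\|\to0$. Hence $\|T_n-K_n\|\to0$, and $T$ is a test.

\vspace{0.1in}
\noindent{\bf Type 2 error:} For any $\sigma\in\Dp$,
\begin{align*}
\Tr[T_n\sigma^{\otimes n}]\leq\Tr[M_n\sigma^{\otimes n}M_n^\dagger]&\leq\Tr K_n\cdot\|K_nA_n^{-1}\|^2\cdot\|P_n\Pi_n\sigma_F^{\otimes n}\Pi_nP_n\|\\
&\leq e^{n(\mathrm H-\phi)+\eps_n}\,\|P_n\Pi_n\sigma_F^{\otimes n}\Pi_nP_n\|.
\end{align*}
The last norm is at most $\exp(n\sum_k\lambda_k\ln x_k+\eps_n)$ by Fact \ref{fact:schur}. For $\sigma=\tau$ it is also at most $\exp(n\Tr[\rho\ln\tau_F]+n^{9/10})$. Since $\phi-\mathrm H=\sum_k\lambda_k\ln u_k$, both bounds on $E_T$ follow. Replacing $\Pi_n$ by $\id$ gives $M_n=K_n$ and the bound on $E_K$.
\end{proof}

To compare these exponents with the relative entropy, we split them along the eigenvectors of $\rho$. For $\sigma\in\Dp$ define the nonnegative numbers
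$$r_k:=\bra{k}g(\sigma/\lambda_k)\ket{k},\qquad r_k^F:=\bra{k}g(\sigma_F/u_k)\ket{k}.$$
We have $r^F_k=\bra kZ\ket k-1+\ln u_k-\bra k\ln\sigma_F\ket k$, and $r_k$ is the case $F=\id$. Using $\Tr[\rho Z]=1$ and $\det\sigma_F=\det Z\prod_ku_k$, we obtain
\begin{equation}\label{eq:split}
\sum_kr_k=\sum_kr_k^F=\mathrm B(\sigma),\qquad\sum_k\lambda_kr_k=\relent{\rho}{\sigma},\qquad\sum_k\lambda_kr_k^F=\DF(\sigma).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $w_k:=f_k/f_1$. Then $r_k\geq\bra kg_{w_k}(\sigma_F/u_k)\ket k\geq w_kr_k^F$.
\end{lemma}
\begin{proof}
Fix $k$ and let $\ket\psi:=(Z-\id)\ket k$. Let $N$ be diagonal and positive definite with $k$-th entry $1$, and let $X:=N^{1/2}ZN^{1/2}$. For $z>0$,
\begin{equation}\label{eq:resolvent}
\bra k\frac{(X-\id)^2}{X+z\id}\ket k=\bra\psi(Z+zN^{-1})^{-1}\ket\psi.
\end{equation}
Indeed, both sides equal $\bra kZ\ket k-2-z+(1+z)^2\bra k(Z+zN^{-1})^{-1}\ket k$. On the left, divide the polynomials. On the right, write $\ket\psi=(Z+zN^{-1})\ket k-(1+z)\ket k$.

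The choices $N_1=\rho/\lambda_k$ and $N_2=F\rho/u_k$ give $X=\sigma/\lambda_k$ and $X=\sigma_F/u_k$, and they satisfy $N_1^{-1}\preceq N_2^{-1}/w_k$. So the right side of Equation \eqref{eq:resolvent} at $(N_1,z)$ is at least its value at $(N_2,z/w_k)$. Integrating against $dz/(1+z)^2$ proves the first inequality. The second is Fact \ref{fact:g}(i).
\end{proof}

\section{Testing against an unknown alternative}

\subsection*{Achievability result}

\begin{theorem}\label{theo:universal}
Let $\rho$ be full rank. For every $\sigma\in\Dp$,
$$E_K(\sigma)\geq\lambda_d\,\mathrm B(\sigma)\geq\kappa\,\relent{\rho}{\sigma}.$$
\end{theorem}
\begin{proof}
Let $0<b<\lambda_d$ and $F:=\id-b\rho^{-1}$, so that $u_k=\lambda_k-b$. Using $u\ln(u/x)\geq u-x$ and $\Tr\,\sigma_F=1-b\Tr Z$,
$$\SF(\sigma)=b\sum_k\ln\frac{u_k}{x_k}+\sum_ku_k\ln\frac{u_k}{x_k}\geq-b\ln\det Z+b\Tr Z-bd=b\,\mathrm B(\sigma).$$
The test $K$ does not depend on $b$, so Lemma \ref{lem:filter} gives the first inequality as $b\to\lambda_d$. The second holds because $\relent\rho\sigma\leq\lambda_1\mathrm B(\sigma)$, by Equation \eqref{eq:split}.
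\end{proof}

\begin{theorem}\label{theo:list}
Let $0<\kappa<1$ and $s\geq400/\kappa$. For all $\sigma_1,\ldots,\sigma_s\in\Dp$ there is a test $T$ with
$$E_T(\sigma_i)\geq\Big(\kappa+\frac{1-\kappa}s\Big)\relent{\rho}{\sigma_i}\quad\text{for all }i\in[1:s].$$
The same test satisfies $E_T(\sigma)\geq\kappa\,\relent\rho\sigma$ for all $\sigma\in\Dp$.
\end{theorem}

\noindent\emph{Outline of the protocol:} The tester splits the copies into $s$ blocks and applies the filtered test for $\sigma_i$ to block $i$. Against $\sigma_i$, one block earns $\DF$ and the others earn $\SF$. In general $\DF$ falls short of the relative entropy. We choose $F$ so that $\SF$ exceeds $\kappa\,\relent\rho\sigma$ by a margin that controls this shortfall.

\begin{proof}[Proof of Theorem \ref{theo:list}]
Set $\alpha:=\kappa/200$, $\theta:=\frac{1-\kappa}{1-\alpha}\leq1$ and $\ell_k:=\lambda_k/\lambda_1\in[\kappa,1]$. Define
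$$h(v):=\begin{cases}0&\text{if }0<v\leq\alpha,\\(v-\alpha)(2-v)&\text{if }\alpha\leq v\leq1,\\1-\alpha&\text{if }v\geq1,\end{cases}\qquad\Lambda(v):=\kappa+\theta h(v).$$
The function $\Lambda$ is nondecreasing and maps $[\alpha,1]$ bijectively onto $[\kappa,1]$. Let $u_k\in[\alpha,1]$ solve $\Lambda(u_k)=\ell_k$, and let $f_k:=u_k/\lambda_k$. On $[\alpha,1]$ the function
$$\Lambda(v)/v=(\kappa-2\alpha\theta)/v+\theta(2+\alpha-v)$$
is decreasing. Hence $F$ is a filter, and $w_k=u_k/\ell_k\geq w_d=1/200$. Let
$$I_k(x):=\int_{u_k}^x(\Lambda(v)-\ell_k)\frac{dv}v\geq0.$$
We use the following scalar inequality, which is proved towards the end.

\begin{claim}\label{clm:scalar}
For all $k$ and $x>0$, with $y:=x/u_k$,
$$I_k(x)\leq(\ell_k-\kappa)\,g(y)+\frac\kappa2(1-\ell_k)\,g_{w_k}(y).$$
\end{claim}

Fix $\sigma\in\Dp$ and let $R:=\sum_k(1-\ell_k)r_k\geq0$. By Equation \eqref{eq:split}, $\relent\rho\sigma=\lambda_1(\mathrm B(\sigma)-R)$. Lemma \ref{lem:compare} gives $r_k^F\leq200r_k$, and so
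\begin{equation}\label{eq:DF}
\DF(\sigma)=\lambda_1\Big(\mathrm B(\sigma)-\sum_k(1-\ell_k)r_k^F\Big)\geq\relent\rho\sigma-199\lambda_1R.
\end{equation}
Let $\Psi(x):=\int_1^x\Lambda(v)\,dv/v$, so that $\Psi(x)-\Psi(u_k)=\ell_k\ln(x/u_k)+I_k(x)$. Consider,
\begin{align*}
\SF(\sigma)/\lambda_1&\overset a\geq\sum_k\big(\Psi(u_k)-\Psi(x_k)\big)=\sum_k\big(\Psi(u_k)-\bra k\Psi(\sigma_F)\ket k\big)\\
&=\DF(\sigma)/\lambda_1-\sum_k\bra kI_k(\sigma_F)\ket k\\
&\overset b\geq\sum_k\ell_kr_k^F-\sum_k(\ell_k-\kappa)r_k^F-\frac\kappa2R=\kappa\,\mathrm B(\sigma)-\frac\kappa2R,
\end{align*}
where $a$ follows from $I_k(x_k)\geq0$, and $b$ follows from Claim \ref{clm:scalar}, Lemma \ref{lem:compare} and Equation \eqref{eq:split}. Thus
\begin{equation}\label{eq:SF}
\SF(\sigma)\geq\kappa\,\relent\rho\sigma+\frac\kappa2\lambda_1R.
\end{equation}
Apply Fact \ref{fact:share} to the tests of Lemma \ref{lem:filter} for $\tau=\sigma_1,\ldots,\sigma_s$. The resulting test has $E_T\geq\SF$ on $\Dp$, which proves the last statement of the theorem. For $\sigma=\sigma_i$, Equations \eqref{eq:DF} and \eqref{eq:SF} give
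$$E_T(\sigma)\geq\frac{\DF(\sigma)+(s-1)\SF(\sigma)}s\geq\Big(\kappa+\frac{1-\kappa}s\Big)\relent\rho\sigma+\frac{\lambda_1R}s\Big(\frac{(s-1)\kappa}2-199\Big).$$
The last term is nonnegative since $s\kappa\geq400$.

\vspace{0.1in}
\noindent{\bf Proof of Claim \ref{clm:scalar}:} We drop the index $k$. Let $\xi(v):=h(v)/v$, which equals $2+\alpha-v-2\alpha/v$ on $[\alpha,1]$. Since $g(y)=\int_u^x(1/u-1/v)\,dv$, we have
$$I(x)-(\ell-\kappa)g(y)=\theta J(x),\qquad J(x):=\int_u^x(\xi(v)-\xi(u))\,dv.$$
Also $1-\ell=\theta(1-u)(1-u+\alpha)\geq\theta(1-u)^2$. So it suffices to show that
\begin{equation}\label{eq:J}
J(x)\leq\frac\kappa2(1-u)^2g_w(y).
\end{equation}
The function $\xi(v)+2\alpha/v$ is nonincreasing on $(0,\infty)$, and $\ell\leq\kappa+2u$. These give
\begin{equation}\label{eq:crude}
J(x)\leq2\alpha\,g(y),\qquad\kappa w\geq\frac{\kappa u}{\kappa+2u}.
\end{equation}
From $G(y)=g(y)/(y-1)^2$ we get $4.3<G(1/200)<4.4$ and $G(1/40)>2.8$.

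\emph{Case $u\geq1/2$.} We show that $J\leq0$. For $x\geq u$ this holds because $\xi$ decreases on $[1/2,\infty)$. For $\alpha\leq x\leq u$, integration gives $J(x)=(1-y)^2(2\alpha G(y)-u^2/2)$. Here $y\geq\alpha$, so $2\alpha G(y)\leq2\alpha G(\alpha)\leq G(1/200)/100<0.045$. Hence $J(x)\leq-0.08(1-y)^2$, and in particular $J(\alpha)\leq-0.07$. For $x<\alpha$ we have $J(x)=J(\alpha)+(\alpha-x)\xi(u)\leq-0.07+2\alpha<0$.

\emph{Case $5\alpha\leq u\leq1/2$.} The function $m(u):=(1-u)^2\kappa u/(\kappa+2u)$ is log-concave. It satisfies $m(5\alpha)\geq0.95\cdot5\alpha/1.05\geq4\alpha$ and $m(1/2)\geq\kappa/16\geq4\alpha$, so $m\geq4\alpha$ on the whole interval. By Fact \ref{fact:g}(i) and Equation \eqref{eq:crude}, the right side of Equation \eqref{eq:J} is at least $m(u)g(y)/2\geq2\alpha g(y)\geq J(x)$.

\emph{Case $\alpha\leq u\leq5\alpha$.} Here $(1-u)^2\geq0.95$, $1/200\leq w\leq1/40$ and $\kappa w\geq u/1.05$. If $y\geq1$, Fact \ref{fact:g}(iii) gives $\kappa g_w(y)\geq\kappa g_{1/200}(y)\geq4.3\,\alpha g(y)$. So the right side of Equation \eqref{eq:J} is at least $2\alpha g(y)\geq J(x)$.

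Let $y\leq1$. The function $\xi$ is concave on $[\alpha,1]$ and vanishes on $(0,\alpha]$, and $\xi(u)=(u-\alpha)(2-u)/u$. Hence $\xi(u)-\xi(v)\leq2(u-v)/u$ for all $v\leq u$, which gives $J(x)\leq u(1-y)^2$. By Fact \ref{fact:g}(ii), the right side of Equation \eqref{eq:J} is at least $\frac12\cdot0.95\cdot\frac{2.8}{1.05}\,u(1-y)^2\geq u(1-y)^2$. This completes the proof.
\end{proof}

\subsection*{Converse bound}

The hard alternatives are nearly singular, with small eigenvectors that are close to $\ket1$ and distinct from one another. Let $\cW:=\mathrm{span}\{\ket1,\ket d\}$. The next lemma uses Majorana's factorization of symmetric qubit states \cite{Majorana}.

\begin{lemma}\label{lem:dominate}
Let $s\geq2$ and let $\phi_1,\ldots,\phi_s\in\cW$ be unit vectors, no two of which are proportional. There is a $c>0$ such that for all $t\in(0,1)$ and all $n$, the operators
$$\tau_i:=\id-(1-t)\ketbra{\phi_i},\qquad\gamma_t:=t^{1/s}\ketbra1+t^{1-1/s}\ketbra d+\id_{\cW^\perp}$$
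satisfy $\frac1s\sum_i\tau_i^{\otimes n}\succeq c^n\gamma_t^{\otimes n}$.
\end{lemma}
\begin{proof}
Each of these operators has the form $A\oplus\id_{\cW^\perp}$ with $\det A=t$. By Schur--Weyl duality for $\cW$, the space $\cH^{\otimes n}$ has an orthogonal decomposition, independent of $A$, into subspaces on which $(A\oplus\id)^{\otimes n}$ acts as $(\det A)^jA^{\otimes m}$ restricted to $\mathrm{Sym}^m(\cW)$, with $2j+m\leq n$. On such a subspace $\gamma_t^{\otimes n}$ has norm $t^{j+m/s}$. So it suffices to find $c\in(0,1]$ such that for all unit vectors $v\in\mathrm{Sym}^m(\cW)$,
\begin{equation}\label{eq:sym}
\frac1s\sum_i\bra v\tau_i^{\otimes m}\ket v\geq c^mt^{m/s}.
\end{equation}
A homogeneous polynomial in two variables is a product of linear forms. Hence $v$ is a multiple of the projection of $\chi_1\otimes\cdots\otimes\chi_m$ onto $\mathrm{Sym}^m(\cW)$, for some unit vectors $\chi_l\in\cW$. The coefficient has modulus at least $1$, because $\|v\|=1$. For every unit vector $\omega\in\cW$ it follows that
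$$\bra v\tau_i^{\otimes m}\ket v\geq\big|\bra v(\tau_i^{1/2}\ket\omega)^{\otimes m}\big|^2\geq\prod_l\big|\bra{\chi_l}\tau_i^{1/2}\ket\omega\big|^2.$$
For Haar random $\omega$, the ratio $|\bra\chi\tau_i^{1/2}\ket\omega|^2/\bra\chi\tau_i\ket\chi$ is uniform on $[0,1]$, so its logarithm has mean $-1$. Averaging the logarithm of the last display gives
$$\bra v\tau_i^{\otimes m}\ket v\geq e^{-m}\prod_l\bra{\chi_l}\tau_i\ket{\chi_l}.$$
Choose $b\in(0,1)$ so small that no unit vector $\chi$ satisfies $|\langle\chi|\phi_i\rangle|^2>1-b$ for two different $i$. Then $\bra\chi\tau_i\ket\chi\geq b$ for all but at most one $i$, and $\bra\chi\tau_i\ket\chi\geq t$ for every $i$. Thus $\prod_i\bra\chi\tau_i\ket\chi\geq b^st$. The inequality of arithmetic and geometric means now gives Equation \eqref{eq:sym} with $c=b/e$.
\end{proof}

\begin{theorem}\label{theo:converse}
Let $\rho$ be any state, let $L\geq s\geq2$ and let $\eps>0$. There are $L$ distinct states in $\Dp$, all at the same relative entropy $D>0$ from $\rho$, and a positive definite $\gamma$ with
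$$\relent\rho\gamma\leq\Big(\kappa+\frac{1-\kappa}s+\eps\Big)D,$$
such that every set $S$ of $s$ of these states satisfies $\frac1s\sum_{\sigma\in S}\sigma^{\otimes n}\succeq\gamma^{\otimes n}$ for all $n$. In particular, $\min_{\sigma\in S}E_T(\sigma)\leq\relent\rho\gamma$ for every test $T$.
\end{theorem}
\begin{proof}
For a small $\delta>0$ and $j\in[1:L]$, let $\ket{\phi_j}:=\cos\delta\,\ket1+e^{2\pi\ii j/L}\sin\delta\,\ket d$. Let $c$ be the least of the constants that Lemma \ref{lem:dominate} gives for the subsets of size $s$. Put $\sigma_j:=\tau_j/\Tr\,\tau_j\succeq\tau_j/d$ and $\gamma:=(c/d)\gamma_t$. The operator inequality follows from the lemma. As $t\to0$,
\begin{align*}
D=\relent\rho{\sigma_j}&=(\lambda_1\cos^2\delta+\lambda_d\sin^2\delta)\ln(1/t)+O(1),\\
\relent\rho\gamma&=\Big(\frac{\lambda_1}s+\lambda_d\Big(1-\frac1s\Big)\Big)\ln(1/t)+O(1).
\end{align*}
Choosing first $\delta$ and then $t$ small enough gives the bound on $\relent\rho\gamma$. Finally, we have $\max_{\sigma\in S}\Tr[T_n\sigma^{\otimes n}]\geq\Tr[T_n\gamma^{\otimes n}]$, so the last statement follows from Fact \ref{fact:stein}.
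\end{proof}

\begin{corollary}\label{cor:main}
For every state $\rho$ and every $s\geq1$,
$$c_\infty(\rho)=\kappa,\qquad\max\Big\{\kappa,\frac1s\Big\}\leq c_s(\rho)\leq\kappa+\frac{1-\kappa}s.$$
The upper bound is an equality if $\kappa=0$ or $s\geq400/\kappa$.
\end{corollary}
\begin{proof}
The case $s=1$ is Fact \ref{fact:stein}. For $s\geq2$ the upper bound is Theorem \ref{theo:converse}, and $c_\infty\leq\inf_sc_s\leq\kappa$. The lower bound $\kappa$ is Theorem \ref{theo:universal}, and is trivial for singular $\rho$. The lower bound $1/s$ follows from Facts \ref{fact:stein} and \ref{fact:share}. The bounds coincide for $\kappa\in\{0,1\}$, and Theorem \ref{theo:list} gives the remaining cases of equality.
\end{proof}

\section{The case of informed tester}

In this section the tester is told which of finitely many tests to use, by someone who knows $\sigma$. We write $\Delta_T(\sigma):=\relent\rho\sigma-E_T(\sigma)\geq0$ for the loss of a test.

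\begin{definition}
For $\zeta\in(0,1/d)$ and $\eta>0$, let $N_\zeta(\eta)$ be the least size of a collection $\mathcal T$ of tests such that every state $\sigma\succeq\zeta\id$ has $\min_{T\in\mathcal T}\Delta_T(\sigma)\leq\eta$.
\end{definition}

\begin{theorem}\label{theo:informed}
\begin{enumerate}
\item For every $\rho$, every finite collection $\mathcal T$ of tests and every $c>\kappa$, there is a $\sigma\in\Dp$ with $\max_{T\in\mathcal T}E_T(\sigma)<c\,\relent\rho\sigma$.
\item If $\rho$ is full rank and $\rho\neq\id/d$, then $N_\zeta(\eta)=\Theta(\eta^{-d(d-1)})$ as $\eta\to0$, with constants depending on $\rho$ and $\zeta$.
\end{enumerate}
\end{theorem}

For $\rho=\id/d$, Theorem \ref{theo:universal} gives $N_\zeta(\eta)=1$. The lower bound in part 2 rests on the following lemma, which says that a test cannot be optimal, even to first order, for two nearby generic alternatives with the same spectrum. Its proof uses complex interpolation, in the manner of \cite{SutterBT}.

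\begin{lemma}\label{lem:uncertainty}
Let $\rho,\sigma_0\in\Dp$, and let $x_1,\ldots,x_d$ be the eigenvalues of $\sigma_0$. Suppose that the $d(d-1)$ numbers $\nu_{jl}:=\frac12\ln(x_j/x_l)$, $j\neq l$, are distinct, and that $\rho$ has no zero entry in the eigenbasis of $\sigma_0$. Then there are a $c>0$ and a neighborhood $\mathcal O$ of $\sigma_0$ in its unitary orbit such that for all $\sigma,\sigma'\in\mathcal O$ and every test $T$,
$$\max\{\Delta_T(\sigma),\Delta_T(\sigma')\}\geq c\,\|\sigma-\sigma'\|.$$
\end{lemma}
\begin{proof}
Let $\delta:=\|\sigma-\sigma'\|>0$, and fix any $\eta>\max\{\Delta_T(\sigma),\Delta_T(\sigma')\}$. Matrix entries refer to the eigenbasis of $\sigma$. We take $\mathcal O$ so small that the entries $\rho_{jl}$ are bounded away from zero. All implied constants depend only on $\rho$ and $\sigma_0$.

Write $\sigma'=\sigma^{1/2}e^V\sigma^{1/2}$ with $V$ Hermitian, so that $\|V\|=\Theta(\delta)$. The two states have the same simple spectrum, so first order perturbation theory shows that the diagonal of $\sigma'-\sigma$ is $O(\delta^2)$. Hence the off-diagonal part $W$ of $V$ satisfies $V-W=O(\delta^2)$, and $\|W\|=\Theta(\delta)$ if $\mathcal O$ is small. Define
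$$W_t:=\sigma^{-\ii t/2}W\sigma^{\ii t/2},\qquad q(t):=\Tr[\rho W_t]=\sum_{j\neq l}\rho_{lj}W_{jl}e^{-\ii\nu_{jl}t}.$$
The derivative of the matrix logarithm gives
\begin{equation}\label{eq:firstorder}
\relent\rho\sigma-\relent\rho{\sigma'}=\sum_{j\neq l}\rho_{lj}W_{jl}\frac{\nu_{jl}}{\sinh\nu_{jl}}+O(\delta^2)=\Ex[q]+O(\delta^2).
\end{equation}

\noindent{\bf A weight correlated with $q$:} The $\nu_{jl}$ are distinct, and hence nonzero. So the variance under $\Ex$ of $\sum_{j\neq l}b_{jl}e^{-\ii\nu_{jl}t}$ is a positive definite form in the coefficients $b_{jl}$. By dominated convergence, it stays positive definite when a factor $\cos\eps t$ is inserted in the average, for small $\eps>0$. Fix such an $\eps$, different from all $|\nu_{jl}|$ and all $|\nu_{jl}+\nu_{j'l'}|$. Set
$$p(t):=\frac12+\frac{(q(t)-\Ex[q])\cos\eps t}{4\|W\|}\in[0,1].$$
Then
\begin{equation}\label{eq:cov}
\Ex[pq]-\Ex[p]\,\Ex[q]=\frac{\Ex[(q-\Ex[q])^2\cos\eps t]}{4\|W\|}=\Omega(\delta).
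\end{equation}

\noindent{\bf An analytic family of operators:} By the choice of $\eps$, we can write $p(t)W_t=\sum_\nu A_\nu e^{\ii\nu t}$, where $\nu$ runs over a fixed finite set of nonzero reals, $A_{-\nu}=A_\nu^\dagger$ and $A_\nu=O(\delta)$. For $0\leq\mathrm{Re}\,z\leq1$ define
$$Y(z):=\sum_\nu A_\nu\frac{e^{\nu z}-1}{2\sinh\nu},\qquad\Gamma(z):=\sigma^{z/2}e^{Y(z)}\rho^{(1-z)/2},\qquad\gamma_z:=\Gamma(z)\Gamma(z)^\dagger.$$
Then $Y(0)=0$, $Y=O(\delta)$ uniformly on the strip, and
\begin{equation}\label{eq:realpart}
Y(x+\ii t)+Y(x+\ii t)^\dagger=\sum_\nu A_\nu e^{\ii\nu t}\frac{\sinh\nu x}{\sinh\nu}.
\end{equation}
For $n$ large enough that $T_n\neq0$, let
$$\varphi_n(z):=\frac1n\ln\Tr[T_n\gamma_z^{\otimes n}]=\frac2n\ln\|T_n^{1/2}\Gamma(z)^{\otimes n}\|_2,$$
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. This function is bounded, continuous and subharmonic.

At $z=\ii t$ the operator $Y(z)$ is anti-Hermitian, so $\gamma_z$ is a state and $\varphi_n(\ii t)\leq0$. At $z=1+\ii t$, Equation \eqref{eq:realpart} gives
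$$\gamma_z=\sigma^{1/2}\big(\id+p(t)W+O(\delta^2)\big)\sigma^{1/2}\preceq e^{O(\delta^2)}\sigma^{1/2}e^{p(t)V}\sigma^{1/2}.$$
The function $p\mapsto\Tr[T_n(\sigma^{1/2}e^{pV}\sigma^{1/2})^{\otimes n}]$ is a nonnegative combination of exponentials, and is therefore log-convex. So for all large $n$ and all $t$,
$$\varphi_n(1+\ii t)\leq-(1-p(t))\relent\rho\sigma-p(t)\relent\rho{\sigma'}+\eta+O(\delta^2).$$

\noindent{\bf Comparing the two bounds:} For real $x\in(0,1)$, Fact \ref{fact:stein} gives $\liminf_n\varphi_n(x)\geq-\relent\rho{\gamma_x}$. We combine this with Fact \ref{fact:strip}, divide by $x$ and let $x\to0$. Since $\gamma_0=\rho$ is full rank, the derivative of $-\relent\rho{\gamma_x}$ at $0$ equals that of $\Tr\,\gamma_x$. By Equation \eqref{eq:realpart}, this derivative is $-\relent\rho\sigma+\Ex[pq]$. We obtain
$$-\relent\rho\sigma+\Ex[pq]\leq-\relent\rho\sigma+\Ex[p]\big(\relent\rho\sigma-\relent\rho{\sigma'}\big)+\eta+O(\delta^2).$$
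Equations \eqref{eq:firstorder} and \eqref{eq:cov} turn this into $\eta\geq\Omega(\delta)-O(\delta^2)$. Shrinking $\mathcal O$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:informed}]
For part 1, choose $s\geq2$ and $\eps>0$ with $\kappa+(1-\kappa)/s+\eps<c$, and apply Theorem \ref{theo:converse} with $L=s|\mathcal T|$. Assign to each of the $L$ states a best test from $\mathcal T$. Some test is assigned to at least $s$ states, and its exponent against one of them is below $cD$.

\vspace{0.1in}
\noindent{\bf Upper bound in part 2:} We use Hayashi's test \cite{Hayashi02}. Given an orthonormal basis, let $Q_n'$ project onto its strings whose empirical distribution is within $n^{-1/4}$ of the diagonal of $\rho$ in that basis. Then $T_n:=P_nQ_n'$ is a test. If $\sigma'\in\Dp$ is diagonal in that basis, Equation \eqref{eq:typical} gives
$$\Tr[T_n\sigma'^{\otimes n}]\leq\Tr P_n\cdot\|Q_n'\sigma'^{\otimes n}\|\leq e^{-n\relent\rho{\sigma'}+\eps_n}.$$
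Ordered orthonormal bases up to phases form a compact manifold of dimension $d(d-1)$. So there are $O(\delta^{-d(d-1)})$ bases such that every state $\sigma\succeq\zeta\id$ is within $\delta$ of a state $\sigma'$ that has the same spectrum and is diagonal in one of them. Then $\sigma\preceq e^{\delta/\zeta}\sigma'$ and $\sigma'\preceq e^{\delta/\zeta}\sigma$. Hence
$$E_T(\sigma)\geq\relent\rho{\sigma'}-\delta/\zeta\geq\relent\rho\sigma-2\delta/\zeta,$$
and we take $\delta=\zeta\eta/2$.

\vspace{0.1in}
\noindent{\bf Lower bound in part 2:} Since $\rho$ is not a multiple of $\id$, no entry of $U^\dagger\rho U$ vanishes identically as a function of the unitary $U$. By real analyticity, all entries are nonzero for almost every $U$. So a generic $\sigma_0\succeq\zeta\id$ satisfies the assumptions of Lemma \ref{lem:uncertainty}. Its unitary orbit has dimension $d(d-1)$. Hence $\mathcal O$ contains $\Omega(\eta^{-d(d-1)})$ states at pairwise distances greater than $\eta/c$. By the lemma, no test has loss at most $\eta$ against two of them.
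\end{proof}

\section{Application: composite quantum hypothesis testing}

\begin{definition}
For a compact set $S\subseteq\Dp$, let $\relent\rho S:=\min_{\sigma\in S}\relent\rho\sigma$. The composite Stein exponent is
$$\beta(\rho\|S):=\sup_T\,\liminf_{n\to\infty}-\frac1n\ln\max_{\sigma\in S}\Tr[T_n\sigma^{\otimes n}].$$
For finite $S$, let
$$\mathrm D^\infty(\rho\|S):=\limsup_{n\to\infty}\frac1n\mathrm D\Big(\rho^{\otimes n}\Big\|\frac1{|S|}\sum_{\sigma\in S}\sigma^{\otimes n}\Big).$$
\end{definition}

\begin{corollary}\label{cor:composite}
For every $\rho$ and every compact $S\subseteq\Dp$, we have $\beta(\rho\|S)\geq\kappa\,\relent\rho S$. Further, with infima over the sets $S\subseteq\Dp\setminus\{\rho\}$ of size $s\geq2$,
$$\max\Big\{\kappa,\frac1s\Big\}\leq\inf_S\frac{\beta(\rho\|S)}{\relent\rho S}\leq\inf_S\frac{\mathrm D^\infty(\rho\|S)}{\relent\rho S}\leq\kappa+\frac{1-\kappa}s.$$
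Both infima equal the right side if $\kappa=0$ or $s\geq400/\kappa$. In particular, they equal $1/s$ for a pure qubit state.
\end{corollary}
\begin{proof}
The error terms $\eps_n$ in Lemma \ref{lem:filter} are uniform on compact subsets of $\Dp$, so the first statement follows from the proof of Theorem \ref{theo:universal}. For finite $S$ we have $\beta(\rho\|S)=\sup_T\min_{\sigma\in S}E_T(\sigma)\geq c_s(\rho)\relent\rho S$. Data processing under the measurement $\{T_n,\id-T_n\}$ gives $\beta\leq\mathrm D^\infty$. For the sets in Theorem \ref{theo:converse}, operator monotonicity of the logarithm gives $\mathrm D^\infty(\rho\|S)\leq\relent\rho\gamma$. The result now follows from Corollary \ref{cor:main}.
\end{proof}

\subsection*{Conclusion}

We have measured the failure of Hoeffding's theorem for quantum states. With no knowledge of the alternative, the fraction of the Stein exponent that can be guaranteed is the inverse condition number $\kappa$ of the null state. A list of $s$ candidates raises it by at most $(1-\kappa)/s$, and by exactly this amount when $\kappa=0$ or $s\geq400/\kappa$. We have not optimized the constant $400$. We expect the same formula to hold for every $s$, but we have no proof of this, and we leave it open.

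\end{document}
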